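\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Reals}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Ind}{\mathbb I}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\ucb}{\mathrm{ucb}}
\newcommand{\lcb}{\mathrm{lcb}}
\newcommand{\Pack}{\mathrm{Pack}}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Minimax Regret for Nonparametric Contextual Bandits\\ with Latent Arm Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that a learner chooses among $K$ arms for $T$ rounds, and that arm $a$ has mean reward $g(\theta_a,x)$ in context $x$, for an unknown H\"older function $g$. The context is observed but the arm covariates $\theta_a$ are not, so the learner does not know which arms are similar. We determine the minimax regret up to logarithmic factors, for all $K\le T$, every smoothness in the context, and smoothness up to two in the arm covariate. Over an explicit range of $K$ it equals the regret attainable with known covariates. For larger $K$, the context dimension is replaced in the rate by the latent dimension, if the latter is smaller relative to smoothness. The upper bound comes from a polynomial time algorithm that competes with every small subset of the arms, on any context sequence fixed in advance. When both smoothness exponents are at most one, a variant attains the minimax rate without knowing anything about the latent space.
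\end{abstract}

\section{Introduction}

Suppose that a platform shows one of $K$ products to each arriving customer. It sees a feature vector $x\in[0,1]^d$ describing the customer, picks a product $a$, and receives a noisy reward with mean $f_a(x)$. The catalog is large, and learning $K$ nonparametric functions separately is expensive. Many products are close substitutes, which we model by writing $f_a(x)=g(\theta_a,x)$ for a smooth function $g$ and low dimensional product attributes $\theta_a$. If the attributes were recorded, the platform could discard near duplicates at the start. When they are not recorded, similarity must be inferred from rewards, and every sample spent on this can incur regret.

Wanigasekara and Yu \cite{WY19} introduced this problem as the nonparametric contextual bandit in an unknown metric space. To our knowledge its minimax regret has remained open. In particular, it was not known when an unobserved similarity structure improves the worst case regret, or how much is lost relative to a learner who observes it.

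We answer both questions. The main observation is that one can decide whether an arm is worth learning far more cheaply than one can learn it. It suffices to compare the arm with those already learned near a few random contexts, and the cost of one comparison does not grow with the number of cells needed to resolve the context space.

\subsection{Related Literature}

We describe the rates that bracket our problem, the closest models, and the techniques that we borrow. The notation $\tilde O$ hides logarithmic factors.

\paragraph{Nonparametric Contextual Bandits.}
If each $f_a$ is $\beta$-H\"older and the arms are unrelated, the regret without a margin condition is of order $T(K/T)^{\beta/(2\beta+d)}$ up to logarithms. See \cite{RZ10,PR13} for $\beta\le1$, and \cite{HKM22} for the dependence on $T$ at higher smoothness. If the arms lie in a known metric space of dimension $q$ and the rewards are Lipschitz, the optimal exponent of $T$ is $1-1/(2+d+q)$ \cite{LPP10,Sli14}. General reductions to regression \cite{FR20} multiply $K$ by the complexity of the whole function class, so they do not improve on the first rate here.

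\paragraph{Unknown Similarity.}
The algorithm of \cite{WY19} clusters arms by estimated $L_2$ distances between their reward functions, for Lipschitz rewards and uniform contexts on $[0,1]$. That paper considers both finitely many arm types and arms in a latent metric space. Its guarantee is instance dependent. It counts nearly optimal pairs of an arm and a context interval, and this count can be of order $K$ times the number of intervals even when there are few types.

\paragraph{Finitely Many Contexts.}
In context-lumpable bandits, $S$ contexts fall into $r$ unknown groups with identical mean rewards, and contexts are i.i.d. Lee et al.\ \cite{Lee23} prove regret $\tilde O(\sqrt{r^3(S+K)T})$, and Lu and Zhang \cite{LZ26} address the optimal regret in that model. We claim nothing new for that case. Similarity among arms is a different condition, since all contexts can have different reward vectors even with two arm types. Azizi et al.\ \cite{Azizi22} compete with the best $r$ arms over $S$ consecutive tasks of length $\tau$. Their general bound contains a term proportional to $S^{2/3}\tau$. They obtain $\tilde O(S\sqrt{r\tau}+\sqrt{rKS\tau})$ under additional identifiability assumptions on the optimal arms.

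\paragraph{Online Covering and Other Tools.}
Doubling the weight of a violator and sampling according to weights is the method of Clarkson \cite{Cla95}. The online form closest to ours appears in \cite{AAFL96,AAABN09}. The property that we maintain, that no outside arm often beats a small pool, is a sequential analogue of committee stability \cite{JMW20}. Passing each round through levels of increasing accuracy follows \cite{Aue02}, and starting tests at random times on several scales follows \cite{AGO19}. We also use the confidence bound of \cite{APS11}, the polytope approximation argument of \cite{Dud74,BI75}, and the lower bound method of \cite{ACFS02}. The new difficulty is that a comparison between arms is noisy, costs regret, and can only be completed if suitable contexts arrive later.

\subsection{Contributions}

Let $\kappa=d/\beta$ and $\nu=q/\gamma$ be the ratios of dimension to smoothness for the contexts and for the arm covariates. When $\nu<\kappa$, we show that the minimax regret has three regimes, up to logarithmic factors.

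With few arms, $K\le T^{\nu/(2+\kappa+\nu)}$, the regret is $T(K/T)^{1/(2+\kappa)}$, and learning each arm separately is optimal.

With a moderate number of arms, $T^{\nu/(2+\kappa+\nu)}\le K\le T^{\kappa/(2+\kappa+\nu)}$, the regret is $T^{1-1/(2+\kappa+\nu)}$. It does not depend on $K$, and revealing the covariates would not improve it.

With many arms, $K\ge T^{\kappa/(2+\kappa+\nu)}$, the regret is $T(K/T)^{1/(2+\nu)}$. The context dimension disappears from the exponent.

When $\nu\ge\kappa$, unobserved structure gives no worst case improvement for any $K$. We also settle the case of $r$ unknown arm types. For Lipschitz rewards on $[0,1]$, the setting of \cite{WY19}, the answer is
\[\min\left\{K^{1/3}T^{2/3},\ \sqrt{rKT}+r^{1/3}T^{2/3}\right\}.\]

The improvements follow from an oracle inequality that assumes no relation among the arms. For $S$ contexts arriving in any fixed order, it gives regret $\tilde O(\sqrt{r(S+K)T})$ against the best $r$ arms. For known task boundaries, this is the faster rate of \cite{Azizi22} without the identifiability assumptions.

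\section{Model}

There are $K\ge2$ arms and $T\ge2$ rounds. Arm $a$ has an unknown mean reward function $f_a:\cX\to[0,1]$. In round $t$ the learner sees $x_t\in\cX$, plays $a_t$, and observes $Y_{t,a_t}$. The regret against a nonempty set $A\subseteq[K]$ is
\[R_T(A)=\E\sum_{t=1}^T\Big(\max_{a\in A}f_a(x_t)-f_{a_t}(x_t)\Big),\]
and the usual regret is $R_T=R_T([K])$. We write $\ell=\log(KT)$ and $\delta_j=2^{-j}$.

\begin{assumption}[Contexts and noise]\label{as:noise}
The sequence $x_1,\dots,x_T$ is arbitrary and fixed in advance. The rewards are $Y_{t,a}=f_a(x_t)+\xi_{t,a}$, where the $\xi_{t,a}$ are independent, centered and $1$-sub-Gaussian.
\end{assumption}

Assumption \ref{as:noise} is in force throughout. It covers i.i.d.\ contexts by conditioning. The algorithm needs only the following information about the reward functions.

\begin{assumption}[Local linear approximation]\label{as:linear}
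For every $j\ge1$ the learner knows a partition of $\cX$ into $S_j$ cells, with $S_1\le S_2\le\cdots$, and a map $\phi_j:\cX\to\Reals^D$ with $\|\phi_j(x)\|\le1$. For every arm $a$ and every cell there is a vector $w$ with $\|w\|\le B$ such that $|f_a(x)-\langle w,\phi_j(x)\rangle|\le\delta_j$ on that cell. The bound $B$ is known.
\end{assumption}

We call the model \emph{locally constant} if $D=1$ and $\phi_j\equiv1$. A set of $S$ contexts is locally constant with $S_j=S$.

Let $\cH(s,L)$ be the set of functions on a unit cube whose partial derivatives up to order $\lceil s\rceil-1$ are bounded by $L$, and whose derivatives of that order are H\"older with exponent $s+1-\lceil s\rceil$ and constant $L$. We fix $L\ge1$.

\begin{assumption}[Smoothness in the context]\label{as:context}
We have $\cX=[0,1]^d$ and $f_a\in\cH(\beta,L)$ for all $a$, where $\beta>0$.
\end{assumption}

This implies Assumption \ref{as:linear} with $S_j\le C\delta_j^{-\kappa}$, where $\kappa=d/\beta$. Indeed, use cubes of side $1/\lceil C\delta_j^{-1/\beta}\rceil$. Let $\phi_j(x)$ list the $D$ monomials of degree less than $\beta$ in the displacement of $x$ from the center of its cube, divided by $\sqrt D$. Taylor's theorem gives the approximation with $B=DL$. For $\beta\le1$ the model is locally constant.

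We consider two forms of similarity among the arms.

\begin{assumption}[Latent arm covariates]\label{as:latent}
We have $f_a(x)=g(\theta_a,x)$ for an unknown $g$ and arbitrary unobserved points $\theta_a\in[0,1]^q$. For all $\theta$ and $x$, $g(\theta,\cdot)\in\cH(\beta,L)$ and $g(\cdot,x)\in\cH(\gamma,L)$, where $0<\gamma\le2$. We put $\nu=q/\gamma$.
\end{assumption}

\begin{assumption}[Finitely many types]\label{as:types}
There are at most $r$ distinct functions among $f_1,\dots,f_K$, where $r\ge3$.
\end{assumption}

The constants $c,C>0$ may change from line to line. They depend only on $D,B,d,q,\beta,\gamma,L$.

\section{Algorithm}

The algorithm has levels $j=1,\dots,J$, where $1\le J\le\log_2(2T)$. Level $j$ works at accuracy $\delta_j$. Set
\[H=5D\ell,\qquad b=3\sqrt H+B+1.\]

All estimation is done by \emph{probes}. A probe belongs to one level $j$, one arm, and one cell of the $j$th partition. It runs ridge regression on its own samples $(x_i,Y_i)$, which it shares with no other probe. It maintains
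\[V=I+\sum_i\phi_j(x_i)\phi_j(x_i)^\top,\qquad \hat w=V^{-1}\sum_i\phi_j(x_i)Y_i,\qquad \sigma(x)=\|\phi_j(x)\|_{V^{-1}},\]
and, for $x$ in its cell, the confidence bounds
\[\ucb(x),\ \lcb(x)=\langle\hat w,\phi_j(x)\rangle\pm b\max\{\sigma(x),\delta_j\}.\]

Level $j$ keeps a \emph{pool} $P_j\subseteq[K]$, initially empty. An arm in the pool has one probe in every cell. The level also keeps a list of \emph{trials}, each of which has a single probe of its own. Trials are never deleted. Finally, every arm has a \emph{rank} $k_j(a)$, initially zero.

Round $t$ starts with arm $1$ as the incumbent and with the value $v_{t,0}=0$. Steps 1 and 2 are performed for $j=1,2,\dots$ until an arm is played. Step 3 ends the round.

\paragraph{Step 1: Serve requests.}
A level $j$ probe whose cell contains $x_t$ \emph{requests} the round if
\[\sigma(x_t)>\delta_j\quad\text{and}\quad\ucb(x_t)\ge v_{t,j-1}.\]
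If some trial requests the round, select the oldest such trial. Otherwise, if some pool probe requests it, select the one with the smallest arm index. The selected probe \emph{takes} the round: we play its arm, give it the sample, and go to Step 3.

\paragraph{Step 2: Update the incumbent and open a trial.}
If there is no request, the round \emph{passes} level $j$. Let $v_{t,j}$ be the maximum of $v_{t,j-1}$ and the values $\lcb(x_t)$ of the level $j$ pool probes in the current cell. If the value increases, an arm attaining it becomes the incumbent. Then, with probability $\rho_j$, draw $a$ uniformly from $[K]$ and open a trial on $a$. The trial receives an empty probe for $a$ in the current cell, and stores the record $(x_t,v_{t,j},k_j(a))$. If $j=J$, play the incumbent.

\paragraph{Step 3: Promote successful arms.}
A level $j$ trial with arm $a$ and record $(x,v,k)$ is \emph{successful} if its probe currently satisfies
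\[\lcb(x)>v+3b\delta_j.\]
At each level, go through the successful trials in order of age. If $a\notin P_j$ and $k_j(a)=k$, \emph{promote} the arm: set $k_j(a)=k+1$, and add $a$ to $P_j$ with probability $\min\{1,2^{k+1}/K\}$.

\medskip
We use three versions of this procedure.

The \emph{tuned} version has a single parameter $\epsilon=2^{-J}$, and uses
\[\rho_j=\epsilon\,\delta_j\,\frac{K}{K+S_j}.\]

The \emph{separate} version starts with $P_j=[K]$ and opens no trials. It learns every arm on its own.

The \emph{adaptive} version uses $J=\lfloor\log_2(2T)\rfloor$ and ignores ranks. With $m=|P_j|+1$, level $j$ is \emph{open} as long as
\begin{equation}\label{eq:open}
m(S_j+K)\le\min\{T\delta_j^2,\ KS_j\}.
\end{equation}
An open level uses $\rho_j=\delta_j\sqrt{mK/T}\le\delta_j^2$. In Step 3 it adds the arm of a successful trial to $P_j$ immediately, provided that $P_j$ has not changed since the trial was opened. As soon as \eqref{eq:open} fails, the level closes permanently. At that moment it sets $P_j=[K]$ if $KS_j\le T\delta_j^2$. A closed level continues Steps 1 and 2 with $\rho_j=0$, and skips Step 3.

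Pool probes can be created when they are first needed. Each round then costs $O(J(K+T))$ operations on $D\times D$ matrices, so all versions run in polynomial time.

\section{Theoretical Guarantees}

Our main result gives the minimax regret. The infimum below is over all algorithms, and the supremum is over all reward functions, context sequences and noise laws in the stated class.

\begin{theorem}\label{thm:main}
Let $2\le K\le T$. Under Assumptions \ref{as:context} and \ref{as:latent}, define
\[\epsilon_*=\min\left\{\Big(\frac KT\Big)^{\frac1{2+\kappa}},\ \max\Big\{\Big(\frac KT\Big)^{\frac1{2+\nu}},\ T^{-\frac1{2+\kappa+\nu}}\Big\}\right\}.\]
Under Assumptions \ref{as:context} and \ref{as:types}, define instead
\[\epsilon_*=\min\left\{\Big(\frac KT\Big)^{\frac1{2+\kappa}},\ \max\Big\{\Big(\frac{rK}T\Big)^{\frac12},\ \Big(\frac rT\Big)^{\frac1{2+\kappa}}\Big\}\right\}.\]
In both cases,
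\[c\,T\epsilon_*\ \le\ \inf\sup R_T\ \le\ C\ell^4\,T\epsilon_*.\]
The lower bound holds already for i.i.d.\ uniform contexts and Gaussian noise. In the first case, if $K\le T^{\max\{\kappa,\nu\}/(2+\kappa+\nu)}$, it holds even for algorithms that are given $\theta_1,\dots,\theta_K$.
\end{theorem}

For example, take $\beta=\gamma=1$, $d=10$, $q=1$ and $K=\sqrt T$. Separate learning has regret of order $T^{23/24}$, while the minimax regret is $T^{12/13}$ up to logarithms, with or without the covariates.

The upper bound rests on the following inequality, which places no condition on how the arms are related.

\begin{theorem}\label{thm:oracle}
Under Assumption \ref{as:linear}, the tuned version with $\epsilon=2^{-J}$ satisfies, for every nonempty $A\subseteq[K]$,
\[R_T(A)\le C\ell^4\left(T\epsilon+\frac{|A|\,(S_J+K)}{\epsilon}\right).\]
\end{theorem}

Separate learning pays for all $KS_J$ pairs of an arm and a cell. Theorem \ref{thm:oracle} replaces this product by a sum, paid once for each arm in the comparison set.

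\begin{corollary}\label{cor:finite}
Suppose that $|\cX|=S$. For every $r\ge1$, the tuned version with a suitable $\epsilon$ satisfies
\[\max_{|A|\le r}R_T(A)\le C\ell^4\sqrt{r(S+K)T}.\]
\end{corollary}

The choice of $\epsilon$ in Theorem \ref{thm:main} depends on $\nu$ or $r$. For locally constant models this can be avoided. Let $\Pack(\delta)$ be the largest number of arms whose reward functions are pairwise more than $\delta$ apart in the supremum norm.

\begin{theorem}\label{thm:adaptive}
In a locally constant model, the adaptive version satisfies $R_T\le C\ell^4\,T\delta_i$ for every $i\ge1$ such that
\[\Phi_i:=\min\{2\Pack(\delta_i)(S_i+K),\ KS_i\}\le T\delta_i^2.\]
In particular, for $\beta\le1$ this single algorithm attains the upper bound of Theorem \ref{thm:main} for all $r$, all $q$ and all $\gamma\le1$.
\end{theorem}

We have not optimized the logarithmic factors. Our results do not determine the minimax regret for $\gamma>2$. They also do not give adaptation when $\beta>1$ or $\gamma>1$, or cover contexts chosen in response to the learner's actions.

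\section{Proof Sketch}

Say that arm $a$ is \emph{missed} at level $j$ in round $t$ if the round passes level $j$ and $f_a(x_t)>v_{t,j}+\Gamma\delta_j$, where $\Gamma=6b\sqrt H=O(\ell)$. The regret against $A$ comes from rounds in which an arm of $A$ is missed, and from rounds taken by probes. Two facts about the tuned version control these sources.

The first is that \emph{no arm is missed often}. With high probability, every arm is missed at level $j$ in at most
\[\tilde O\left(\frac K{\rho_j}+\frac{S_j}{\delta_j^2}\right)=\tilde O\left(\frac{S_j+K}{\epsilon\delta_j}\right)\]
rounds. Whenever $a$ is missed, a trial on $a$ opens with probability $\rho_j/K$. The trial succeeds if enough suitable contexts arrive later, and a determinant argument run backwards in time shows that this fails for only $\tilde O(S_j/\delta_j^2)$ rounds. After $\lceil\log_2K\rceil$ promotions the arm is in the pool. We must also rule out that these exceptional rounds are exactly those in which $a$ is drawn. This is the purpose of the priority rule in Step 1: the rounds available to a trial are determined before its arm is drawn.

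The second is that \emph{the pools stay small}. Give arm $a$ the weight $2^{k_j(a)}/K$. The arms that beat the pool at a given context have total weight $O(\ell)$, since otherwise one of them would already have been admitted. A uniformly drawn trial therefore leads to an admission with probability $O(\ell/K)$. It follows that level $j$ uses $\tilde O(\epsilon\delta_jT)$ probes in expectation.

A missed round at level $j$ is charged $\tilde O(\delta_j)$, and a probe is charged $\tilde O(1/\delta_j)$. Summing over levels gives Theorem \ref{thm:oracle}. Theorem \ref{thm:main} follows because some $O(\epsilon^{-\nu})$ arms contain an $O(\epsilon)$-optimal arm for every context. The appendices give the complete proofs.

\appendix

\section{Statement of Lemmas}

Lemmas \ref{lem:conf}--\ref{lem:trial} hold under Assumption \ref{as:linear} for all three versions. We fix the randomness in advance. For each level and round there are three independent variables: a uniform variable that decides whether a trial opens, a uniform arm, and a uniform variable that decides admission if that trial ever causes a promotion. All are independent of the table $(Y_{t,a})$.

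\begin{lemma}\label{lem:conf}
\begin{enumerate}
\item[(a)] A level $j$ probe takes fewer than $H/\delta_j^2$ rounds. The sum of $\sigma(x_t)$ over these rounds, evaluated before each update, is at most $H/\delta_j$.
\item[(b)] There is an event $\cE$ of probability at least $1-(KT)^{-4}$ on which every probe, at all times, satisfies $\lcb\le f_a\le\ucb$ on its cell, where $a$ is its arm.
\item[(c)] On $\cE$, if round $t$ passes level $j$, then $f_a(x_t)\le v_{t,j}+2b\delta_j$ for all $a$ then in $P_j$. If a level $j$ trial on $a$ is opened in round $s$ and is ever successful, then $f_a(x_s)>f_{a'}(x_s)+\delta_j$ for every $a'$ that was in $P_j$ at its opening.
\end{enumerate}
\end{lemma}

Let $N_j$ be the number of level $j$ probes that take at least one round. Let $M_j(A)$ be the set of rounds in which some arm of $A$ is missed at level $j$.

\begin{lemma}\label{lem:decomp}
On $\cE$, for every nonempty $A\subseteq[K]$ and $1\le i\le J$,
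\[\sum_{t=1}^T\Big(\max_{a\in A}f_a(x_t)-f_{a_t}(x_t)\Big)\le\Gamma\delta_iT+2\Gamma\sum_{j\le i}\delta_j|M_j(A)|+5\Gamma H\sum_{j\le J}\frac{N_j}{\delta_j}.\]
\end{lemma}

A \emph{benchmark} for level $j$ is a deterministic sequence of arms $a(1),\dots,a(T)$ such that
\begin{equation}\label{eq:bench}
f_{a(s)}(x_t)\ge f_{a(t)}(x_t)-4\delta_j\quad\text{whenever $x_s$ and $x_t$ lie in the same level $j$ cell.}
\end{equation}
Every constant sequence is a benchmark. In a locally constant model each $f_a$ varies by at most $2\delta_j$ on a cell, so a sequence of optimal arms is also a benchmark. For $\rho\in(0,1]$ put
\[n_j=\lceil H/\delta_j^2\rceil,\qquad \Lambda_j(\rho)=\lceil8\ell K/\rho\rceil+\lceil S_jn_jH\rceil\le C\Big(\frac{\ell K}\rho+\frac{\ell^2S_j}{\delta_j^2}\Big).\]

\begin{lemma}\label{lem:trial}
Fix a level $j$, a benchmark and $\rho\in(0,1]$. Let $M$ be the set of rounds $t$ in which $a(t)$ is missed at level $j$ and the current value of $\rho_j$ is at least $\rho$. On $\cE$, outside an event of probability at most $(KT)^{-6}$, the following holds for every interval $I\subseteq[T]$ with $|M\cap I|\ge\Lambda_j(\rho)$. For some $s\in I$, a level $j$ trial on $a(s)$ is opened in round $s$ and is successful in Step 3 of the last round of $I$.
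\end{lemma}

\begin{lemma}\label{lem:pool}
For the tuned version there is an event $\cE'$ of probability at least $1-(KT)^{-4}$ such that, for all $j$,
\[\E\big[N_j\,\Ind(\cE\cap\cE')\big]\le15\,\ell\,\epsilon\,\delta_jT.\]
\end{lemma}

The last two lemmas do not involve the algorithm.

\begin{lemma}\label{lem:core}
Under Assumption \ref{as:latent}, for every $\epsilon\in(0,1]$ there is a set $A\subseteq[K]$ with $|A|\le C\epsilon^{-\nu}$ such that $\max_{a\in A}f_a(x)\ge\max_{a\in[K]}f_a(x)-C\epsilon$ for all $x$.
\end{lemma}

Fix a smooth function $\psi:\Reals^d\to[0,1]$ that has compact support in $(0,1)^d$ and equals one on $[1/4,3/4]^d$. The \emph{bump} on a cube is the copy of $\psi$ rescaled to that cube. Bumps in dimension $q$ are defined in the same way.

\begin{lemma}\label{lem:lower}
Divide $[0,1]^d$ into $S'$ equal cubes with bumps $\psi_1,\dots,\psi_{S'}$, and let $2\le K'\le K$. For $z\in[K']^{S'}$ define
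\[f_a^z=\frac12+\Delta\sum_{i:\,z_i=a}\psi_i,\]
where $0<\Delta\le1/2$ and $T\Delta^2\le S'K'/4$. With i.i.d.\ uniform contexts and $N(0,1)$ noise, every algorithm has $R_T\ge2^{-d-2}T\Delta$ for some $z$.
\end{lemma}

\section{Proof of Main Theorems}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
Apply Lemma \ref{lem:trial} to every level $j$ and every constant benchmark, with $\rho=\rho_j$. There are $JK\le KT$ such choices. All of these conclusions hold, together with $\cE$ and $\cE'$, with probability at least $1-1/T$. We work on this event. Its complement contributes at most $1\le2T\epsilon$ to the regret.

Fix $j$ and $a$, and consider an interval containing $\Lambda_j(\rho_j)$ rounds in which $a$ is missed at level $j$. Some trial on $a$ opened in the interval is successful at its end. The recorded rank $k$ of that trial is at least the rank of $a$ at the start of the interval. When Step 3 reaches the trial, either $a\in P_j$, or the rank already exceeds $k$, or the arm is promoted. So by the end of the interval, either $a$ is in the pool or its rank has increased.

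An arm of rank $\lceil\log_2K\rceil$ is in the pool, and by Lemma \ref{lem:conf}(c) an arm in the pool is never missed. Cutting time into consecutive intervals of the above kind gives
\[|M_j(\{a\})|\le\lceil\log_2K\rceil\,\Lambda_j(\rho_j)\le C\ell^2\,\frac{S_j+K}{\epsilon\delta_j}+C\ell^3\,\frac{S_j}{\delta_j^2}.\]
Since $J\le C\ell$, $S_j\le S_J$ and $\sum_{j\le J}1/\delta_j\le2/\epsilon$, we obtain
\[\sum_{j\le J}\delta_j|M_j(A)|\le C\ell^3\,\frac{|A|(S_J+K)}\epsilon.\]
Lemma \ref{lem:pool} gives $\sum_j\E[N_j\Ind(\cE\cap\cE')]/\delta_j\le C\ell^2T\epsilon$. Substitute both bounds into Lemma \ref{lem:decomp} with $i=J$, and use $\Gamma,H\le C\ell$.
\end{proof}

For any $\bar\epsilon\in[T^{-1/2},1]$, the power of two $\epsilon=2^{-J}\in[\bar\epsilon/2,\bar\epsilon)$ has $1\le J\le\log_2(2T)$. We call it the \emph{rounding} of $\bar\epsilon$.

\begin{proof}[Proof of Corollary \ref{cor:finite}]
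If $r(S+K)>T$ the bound is trivial. Otherwise apply Theorem \ref{thm:oracle} with the rounding of $\sqrt{r(S+K)/T}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We begin with the upper bound. We have $\epsilon_*\in[T^{-1/2},1]$. Let $\epsilon=2^{-J}$ be its rounding, so that $S_J\le C\epsilon_*^{-\kappa}$.

{\bf Case 1:} $\epsilon_*=(K/T)^{1/(2+\kappa)}$. Run the separate version. On $\cE$ no arm is missed, by Lemma \ref{lem:conf}(c). Moreover $N_j\le KS_J\le CT\epsilon^2$. Lemma \ref{lem:decomp} gives $R_T\le C\ell^2T\epsilon$.

{\bf Case 2:} $\epsilon_*$ equals the maximum in its definition. Run the tuned version. Under Assumption \ref{as:latent} we have $T\epsilon_*^2\ge\epsilon_*^{-\nu}\max\{K,\epsilon_*^{-\kappa}\}$, and we take $A$ from Lemma \ref{lem:core}. Under Assumption \ref{as:types} we have $T\epsilon_*^2\ge r\max\{K,\epsilon_*^{-\kappa}\}$, and we let $A$ contain one arm of each type. In both cases $|A|(S_J+K)\le CT\epsilon^2$ and $R_T\le R_T(A)+CT\epsilon$. Theorem \ref{thm:oracle} gives the claim.

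For the lower bound, put $s=\epsilon_*^{-\kappa}\ge1$. Under Assumption \ref{as:latent} also put $r=\lceil\epsilon_*^{-\nu}\rceil+2$. In both models the definition of $\epsilon_*$ implies
\[T\epsilon_*^2\le Ks\qquad\text{and}\qquad T\epsilon_*^2\le r\max\{K,s\}.\]
Choose
\[(S',K')=\begin{cases}\big(\lfloor s^{1/d}\rfloor^d,\ \min\{K,r-1\}\big)&\text{if }T\epsilon_*^2\le rs,\\[2pt]
\big(\lfloor\min\{s,r-1\}^{1/d}\rfloor^d,\ K\big)&\text{otherwise.}\end{cases}\]
With either choice,
\[S'\le s,\qquad K'\ge2,\qquad\min\{S',K'\}\le r-1,\qquad T\epsilon_*^2\le2^{d+1}S'K'.\]
Lemma \ref{lem:lower} therefore applies with $\Delta=c_0\epsilon_*$ for a small constant $c_0$, and gives regret at least $cT\epsilon_*$. This is an average over context sequences, so it also holds for some fixed sequence.

It remains to check that the instances belong to the class. The context cubes have side at least $\epsilon_*^{1/\beta}$. Adding to $1/2$ any combination of their bumps with coefficients in $[0,\Delta]$ thus gives a function in $\cH(\beta,L)$, if $c_0$ is small. At most $r-1$ arms occur in $z$, and the others have the constant mean $1/2$. So there are at most $r$ types.

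For the latent model, choose $r-1$ cubes in $[0,1]^q$ with disjoint interiors and side at least $c\epsilon_*^{1/\gamma}$. Assign a different cube to each arm $a$ occurring in $z$, call its bump $\chi_a$, and place $\theta_a$ at its center. Place the other arms at the origin. Then
\[g(\theta,x)=\frac12+\Delta\sum_{i=1}^{S'}\chi_{z_i}(\theta)\psi_i(x)\]
satisfies $g(\theta_a,\cdot)=f_a^z$, and it satisfies Assumption \ref{as:latent} for small $c_0$.

Finally, if $K\le T^{\max\{\kappa,\nu\}/(2+\kappa+\nu)}$, then $\epsilon_*\le T^{-1/(2+\kappa+\nu)}$, so $T\epsilon_*^2\le rs$ and $K'\le r-1$. We can then assign cubes to all arms in $[K']$, regardless of $z$. The covariates no longer depend on $z$, so the lower bound is unaffected by revealing them.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:adaptive}]
Put $\epsilon=\delta_i$. The hypothesis gives $T\epsilon^2\ge1$, so $i\le J$.

Consider first a level $j>i$. It always has $\rho_j\le\delta_j^2\le\epsilon\delta_j$. By \eqref{eq:open} and the closing rule, it also has $S_j|P_j|\le T\delta_j^2\le T\epsilon\delta_j$.

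Now let $j\le i$, and work on $\cE$. By Lemma \ref{lem:conf}(c), an arm admitted by a trial is more than $\delta_j$ away from all arms admitted before it. Hence $m\le2\Pack(\delta_j)$ up to and including the moment when \eqref{eq:open} fails. Since $\Phi_j$ is nondecreasing in $j$, while the level is open we have
\begin{equation}\label{eq:mbound}
m(S_j+K)\le\Phi_j\le T\epsilon^2.
\end{equation}
In particular $\rho_j\le\epsilon\delta_j$. If the level closes, then $2\Pack(\delta_j)(S_j+K)>\min\{T\delta_j^2,KS_j\}\ge\Phi_j$. This forces $KS_j=\Phi_j\le T\epsilon^2$, so the pool becomes $[K]$ and no arm is missed afterwards. Whether or not the level closes, $S_j|P_j|\le T\epsilon^2\le T\epsilon\delta_j$.

Counting trials and pool probes, we conclude that $\E[N_j\Ind(\cE)]\le2T\epsilon\delta_j$ for every $j\le J$.

To count missed rounds at a level $j\le i$, put $\bar m=T\epsilon^2/(S_j+K)$. Apply Lemma \ref{lem:trial} to a benchmark of optimal arms, with $\rho=\delta_j\sqrt{mK/T}$ for each integer $1\le m\le\bar m$. There are at most $T^2$ applications in all. Outside an event of probability $(KT)^{-4}$, the pool of an open level changes by the end of the $\Lambda_j(\rho)$th missed round since its last change. By \eqref{eq:mbound},
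\[|M_j([K])|\le C\sum_{m\le\bar m}\left(\frac{\ell\sqrt{KT/m}}{\delta_j}+\frac{\ell^2S_j}{\delta_j^2}\right)\le C\left(\frac{\ell T\epsilon}{\delta_j}+\frac{\ell^2T\epsilon^2}{\delta_j^2}\right)\le\frac{C\ell^2T\epsilon}{\delta_j}.\]
Lemma \ref{lem:decomp} with $A=[K]$ now gives $R_T\le C\ell^4T\epsilon$.

For the last assertion, we have $\Pack(\delta)\le r$ under Assumption \ref{as:types}, and $\Pack(\delta)\le C\delta^{-\nu}$ under Assumption \ref{as:latent} with $\gamma\le1$. The two cases in the proof of Theorem \ref{thm:main} show that $\Phi_i\le C_1T\epsilon_*^2$ whenever $\delta_i\ge\epsilon_*$, for a constant $C_1\ge1$. Take the largest $i\ge1$ with $\delta_i\ge\sqrt{C_1}\,\epsilon_*$. If there is none, the bound $R_T\le T$ suffices.
\end{proof}

\section{Confidence Bounds and Regret Decomposition}

\begin{proof}[Proof of Lemma \ref{lem:conf}]
(a) Each update multiplies $\det V$ by $1+\sigma(x_t)^2$, and $\sigma\le1$. Since $u\le2\log(1+u)$ on $[0,1]$, the sum of $\sigma(x_t)^2$ over the rounds taken is at most
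\[2\log\det V\le2D\log(1+T)\le2D\ell<H.\]
Both claims follow because $\sigma(x_t)>\delta_j$ in each of these rounds.

(b) We use \cite[Theorem 1]{APS11}. It states that for predictable vectors $u_s$ and conditionally $1$-sub-Gaussian noise $\xi_s$, with probability at least $1-p$, for all $t$,
\[\Big\|\sum_{s\le t}u_s\xi_s\Big\|^2_{V_t^{-1}}\le\log\det V_t+2\log(1/p),\qquad V_t=I+\sum_{s\le t}u_su_s^\top.\]
For each $t_0\in[T]$, apply this to the probe, if any, that takes its first round at time $t_0$. Here $u_s$ is the feature vector if that probe takes round $s$, and zero otherwise. Take $p=(KT)^{-5}$ and let $\cE$ be the intersection of these $T$ events. On $\cE$ the left side is at most $11D\ell\le3H$ for every probe.

Consider a probe with $n$ samples and feature vectors $u_1,\dots,u_n$. Let $w$ be as in Assumption \ref{as:linear}, with approximation errors $|e_i|\le\delta_j$. Then
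\[\hat w-w=V^{-1}\Big(\sum_iu_i\xi_i+\sum_iu_ie_i-w\Big).\]
By (a), $\|\sum_iu_ie_i\|_{V^{-1}}\le\|e\|_2\le\delta_j\sqrt n\le\sqrt H$. Therefore
\[|\langle\hat w,\phi_j(x)\rangle-f_a(x)|\le\sigma(x)\big(\sqrt{3H}+\sqrt H+B\big)+\delta_j\le b\max\{\sigma(x),\delta_j\}.\]

(c) In a passing round, the pool probe of $a$ makes no request. Either $\ucb(x_t)<v_{t,j-1}\le v_{t,j}$, or $\sigma(x_t)\le\delta_j$. In the second case $f_a(x_t)\le\lcb(x_t)+2b\delta_j\le v_{t,j}+2b\delta_j$. This proves the first claim. A successful trial has $f_a(x_s)>v_{s,j}+3b\delta_j$, and the second claim follows since $b\ge1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:decomp}]
Let $v_t$ be the last of the values $v_{t,0},v_{t,1},\dots$ computed in round $t$. If the incumbent is played after level $J$, then $f_{a_t}(x_t)\ge v_t$. If a probe takes the round, then $f_{a_t}(x_t)\ge\ucb(x_t)-2b\sigma(x_t)\ge v_t-2b\sigma(x_t)$. By Lemma \ref{lem:conf}(a),
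\begin{equation}\label{eq:width}
\sum_t\big(v_t-f_{a_t}(x_t)\big)\le2bH\sum_j\frac{N_j}{\delta_j}\le\Gamma H\sum_j\frac{N_j}{\delta_j}.
\end{equation}
Put $\Delta_t=\max_{a\in A}f_a(x_t)-v_t$. Since $\Delta_t\le1\le\Gamma\delta_1$, considering the smallest $j$ with $\Delta_t>\Gamma\delta_j$ shows that
\[\Delta_t\le\Gamma\delta_i+2\Gamma\sum_{j\le i}\delta_j\Ind(\Delta_t>\Gamma\delta_j).\]
If $\Delta_t>\Gamma\delta_j$ and the round passes level $j$, then $t\in M_j(A)$, because $v_t\ge v_{t,j}$. A round that does not pass level $j$ is taken at some level $k\le j$, and level $k$ takes at most $N_kH/\delta_k^2$ rounds. Using $\sum_{j\ge k}\delta_j\le2\delta_k$, we get
\[\sum_t\Delta_t\le\Gamma\delta_iT+2\Gamma\sum_{j\le i}\delta_j|M_j(A)|+4\Gamma H\sum_k\frac{N_k}{\delta_k}.\]
Adding \eqref{eq:width} completes the proof.
\end{proof}

\section{Analysis of Trials and Pools}

\begin{proof}[Proof of Lemma \ref{lem:trial}]
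All cells and trials in this proof belong to level $j$. Write $u_t=\phi_j(x_t)$.

{\bf Most rounds are supported by later rounds.}
Say that a round $s$ is \emph{supported} by a set $F\subseteq[T]$ if there are pairwise disjoint, possibly empty, sets $Z_1,\dots,Z_{n_j}\subseteq F$ with the following properties. Each has at most $H$ elements, all later than $s$ and in the same cell as $x_s$, and
\begin{equation}\label{eq:support}
u_su_s^\top\preceq W_i:=\delta_j^2I+\sum_{t\in Z_i}u_tu_t^\top\qquad\text{for every }i.
\end{equation}
Enlarging $F$ preserves this property. We claim that for any $F$, at most $S_jn_jH$ elements of $F$ are not supported by $F$.

In each cell, scan the elements of $F$ from last to first, starting with empty sets $Z_i$. If \eqref{eq:support} fails for the current round $s$, insert $s$ into one set $Z_i$ for which it fails. Failure means that $u_s^\top W_i^{-1}u_s>1$, so the insertion more than doubles $\det W_i$. Since $\delta_j\ge1/(2T)$, this determinant can grow in total by a factor of at most $(1+4T^3)^D\le(KT)^{3D}$. Hence $|Z_i|\le3D\ell/\log2\le H$ at all times. Every round that is not inserted is supported, which proves the claim.

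{\bf The rounds available to a trial are known before it opens.}
Let $\cG_0$ be generated by the whole reward table and all the random variables of levels $1,\dots,j-1$. Let $\cG_s$ include in addition the variables of level $j$ indexed by rounds $1,\dots,s$.

The evolution of a level does not depend on levels with larger index. Thus the set $\cT$ of rounds that reach level $j$, and the values $v_{t,j-1}$ for $t\in\cT$, are $\cG_0$-measurable. So is the set
\[G=\{t\in\cT:\ f_{a(t)}(x_t)\ge v_{t,j-1}+4\delta_j\}.\]
The state of level $j$ at the start of round $s$ is $\cG_{s-1}$-measurable, and so is the event $\{s\in M\}$.

Let $O_s$ be the set of all rounds, past or future, taken by trials opened before round $s$. Whether a trial requests a round $t\in\cT$ depends only on its own earlier samples, on $x_t$, and on $v_{t,j-1}$. It takes the round exactly when it requests it and no older trial does. By induction on age, the entire trajectories of the trials opened before round $s$ are determined by $\cG_{s-1}$. Hence $O_s$ is $\cG_{s-1}$-measurable.

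{\bf Some promising round opens a trial.}
Fix an interval $I$ with last round $t_1$. Call $s\in M\cap I$ \emph{promising} if it is supported by $(G\setminus O_s)\cap[t_1]$. This event is $\cG_{s-1}$-measurable. Given $\cG_{s-1}$, a promising round opens a trial on $a(s)$ with probability at least $\rho/K$. So the probability that there are at least $\lceil8\ell K/\rho\rceil$ promising rounds, none of which opens such a trial, is at most $e^{-8\ell}$. A union bound over at most $T^2$ intervals gives an exceptional event of probability at most $(KT)^{-6}$.

Rounds in $M$ pass level $j$, and $\Gamma\ge4$. Therefore $M\subseteq G\setminus O_{T+1}$. Apply the claim to $F=(G\setminus O_{T+1})\cap[t_1]$. Since $O_s\subseteq O_{T+1}$, at most $S_jn_jH$ rounds of $M\cap I$ are not promising. Thus, if $|M\cap I|\ge\Lambda_j(\rho)$, then outside the exceptional event some promising round $s$ opens a trial on $a(s)$.

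{\bf That trial succeeds.}
Let $Z_1,\dots,Z_{n_j}$ be the sets supporting $s$. The trial takes fewer than $n_j$ rounds, so it takes no round of some $Z_i$. Let $t\in Z_i$. This round reaches level $j$, and no older trial requests it because $t\notin O_s$. Since our trial does not take it, our trial does not request it. On $\cE$, however, \eqref{eq:bench} and $t\in G$ give
\[\ucb(x_t)\ge f_{a(s)}(x_t)\ge f_{a(t)}(x_t)-4\delta_j\ge v_{t,j-1}.\]
Hence $\sigma(x_t)\le\delta_j$ in round $t$. This remains true afterwards, because $V$ only increases. In Step 3 of round $t_1$, \eqref{eq:support} gives
\[\sigma(x_s)^2\le\operatorname{tr}(V^{-1}W_i)\le(D+H)\delta_j^2\le2H\delta_j^2.\]
Since $a(s)$ is missed in round $s$ and $\Gamma=6b\sqrt H$,
\[\lcb(x_s)\ge f_{a(s)}(x_s)-2b\sqrt{2H}\,\delta_j>v_{s,j}+(6-2\sqrt2)\,b\sqrt H\,\delta_j\ge v_{s,j}+3b\delta_j.\]
The trial is therefore successful.
\end{proof}

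\begin{proof}[Proof of Lemma \ref{lem:pool}]
Fix a level $j$ and a set $Q\subseteq[K]$. List the promotions of arms in $Q$ in the order in which they occur, and let $p_1,p_2,\dots$ be their admission probabilities. A trial causes at most one promotion, and its admission variable is not inspected before then. Since $(1-p)e^p\le1$, the sequence
\[\Ind(\text{none of the first $n$ promotions leads to admission})\,\exp(p_1+\dots+p_n),\]
held constant after the last promotion, is a nonnegative supermartingale starting from one. By the maximal inequality, it exceeds $e^{6\ell}$ with probability at most $e^{-6\ell}$.

An arm outside the pool with rank $k\ge1$ had admission probability $2^k/K$ at its last promotion. Arms of rank zero have total weight at most one. So, outside an event of probability $e^{-6\ell}$,
\begin{equation}\label{eq:weight}
\sum_{a\in Q}\frac{2^{k_j(a)}}K\le6\ell+1\le7\ell\qquad\text{at all times when }Q\cap P_j=\emptyset.
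\end{equation}
There are at most $KT$ nonempty sets of the form $\{a:f_a(x_t)>y\}$ with $t\in[T]$ and $y\in\Reals$, and they are deterministic. Let $\cE'$ be the event that \eqref{eq:weight} holds for all these sets and all levels. Its complement has probability at most $KT^2e^{-6\ell}\le(KT)^{-4}$.

Let $Q_s$ be the set of arms whose mean at $x_s$ exceeds that of every arm in $P_j$ at the start of round $s$. It has the above form and is disjoint from the pool. Call round $s$ \emph{light} if the total weight of $Q_s$ at its start is at most $7\ell$. On $\cE'$ every round is light. On $\cE$, a trial opened in round $s$ can succeed only if its arm lies in $Q_s$, by Lemma \ref{lem:conf}(c).

On $\cE\cap\cE'$, the final size of $P_j$ is therefore at most the number of light rounds $s$ that open a trial whose arm $a$ lies in $Q_s$ and whose admission variable is at most $2^{k_j(a)+1}/K$. Here the rank is taken at the start of round $s$. The three variables of level $j$ and round $s$ are independent of the history up to the start of that round. So each round is counted with probability at most $(\rho_j/K)\cdot2\cdot7\ell$, and
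\[\E\big[|P_j|\,\Ind(\cE\cap\cE')\big]\le14\,\ell\,T\rho_j/K.\]
The expected number of trials is at most $T\rho_j$, and each pool arm has $S_j$ probes. Since $\rho_j\le\epsilon\delta_j$ and $S_j\rho_j/K\le\epsilon\delta_j$, the lemma follows.
\end{proof}

\section{Latent Geometry and Hard Instances}

\begin{proof}[Proof of Lemma \ref{lem:core}]
Put $h=\epsilon^{1/\gamma}\le1$. If $\gamma\le1$, divide $[0,1]^q$ into $\lceil1/h\rceil^q$ equal cubes and choose one arm from each occupied cube.

Let $1<\gamma\le2$. Lift the covariates to $z_a=(\theta_a,\|\theta_a\|^2)\in\Reals^{q+1}$. Their convex hull $Z$ lies in a centered ball of radius $R\le C$. We first find a set $A$ with $|A|\le Ch^{-q}$ such that
\begin{equation}\label{eq:kernel}
\max_{a\in A}\langle e,z_a\rangle\ge\max_{a\in[K]}\langle e,z_a\rangle-h^2\qquad\text{for all unit vectors }e.
\end{equation}
This is the argument of \cite{Dud74,BI75}. Take an $h$-net of the sphere of radius $R+1$ with at most $Ch^{-q}$ points, and let $\pi$ be the Euclidean projection onto $Z$. By Carath\'eodory's theorem, the projection of each net point is a convex combination of at most $q+2$ points $z_a$. Let $A$ contain all the arms used.

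Given $e$, let $z$ maximize $\langle e,\cdot\rangle$ over $Z$, and choose $\lambda\ge1$ so that $y=z+\lambda e$ lies on the sphere. Then $\pi(y)=z$. Take a net point $y'$ within distance $h$ of $y$, and put $z'=\pi(y')$. The properties of projections give $\|z-z'\|\le h$ and $\langle y'-z',z-z'\rangle\le0$. Hence
\[\lambda\langle e,z-z'\rangle\le\big\langle(y-z)-(y'-z'),\,z-z'\big\rangle\le\langle y-y',z-z'\rangle\le h^2.\]
Since $z'$ is a convex combination of points indexed by $A$, this proves \eqref{eq:kernel}.

Now fix $x$ and an optimal arm $a^*$, and put $p=\nabla_\theta g(\theta_{a^*},x)$. Taylor's theorem and the inequality $\|u\|^\gamma\le h^\gamma+h^{\gamma-2}\|u\|^2$ give
\[f_a(x)\ge f_{a^*}(x)-Ch^\gamma+\Big[\langle p,\theta_a-\theta_{a^*}\rangle-Ch^{\gamma-2}\|\theta_a-\theta_{a^*}\|^2\Big].\]
The bracket is an affine function of $z_a$. It vanishes at $z_{a^*}$, and its gradient has norm at most $Ch^{\gamma-2}$, because $h^{\gamma-2}\ge1$. By \eqref{eq:kernel}, it is at least $-Ch^\gamma=-C\epsilon$ for some $a\in A$.
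\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lower}]
Draw $z$ uniformly. Fix a cube $i$ and condition on the other coordinates of $z$. Let $\Prob_a$ be the law of the interaction when $z_i=a$, and let $\Prob_0$ be its law when the bump $\psi_i$ is removed. Let $n_a$ be the expected number of plays of arm $a$ in cube $i$ under $\Prob_0$. Then $\sum_an_a\le T/S'$.

The chain rule gives $\mathrm{KL}(\Prob_0,\Prob_a)\le\Delta^2n_a/2$. By the inequalities of Pinsker and Jensen,
\[\frac1{K'}\sum_{a\le K'}\mathrm{TV}(\Prob_0,\Prob_a)\le\frac\Delta2\sqrt{\frac T{S'K'}}\le\frac14.\]

Call the concentric cube of half the side length the \emph{core} of cube $i$. The context $x_t$ is independent of the earlier history. So the probability that $a_t=a$, given that $x_t$ lies in this core, is the expectation of a fixed $[0,1]$-valued function of that history. Its values under $\Prob_a$ and $\Prob_0$ differ by at most $\mathrm{TV}(\Prob_0,\Prob_a)$, and its values under $\Prob_0$ sum to at most one over $a$. Averaging over $z_i$, the conditional probability that $a_t=z_i$ is at most $1/K'+1/4\le3/4$.

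The cores have total volume $2^{-d}$, and in the core of cube $i$ every arm other than $z_i$ loses $\Delta$. The regret averaged over $z$ is therefore at least $2^{-d-2}T\Delta$.
\end{proof}

\end{document}
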